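\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,cite,enumerate}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\col}{col}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\algo}{\textsc{Safe Triggered Aggregative Feedback}}

\title{Multi-Robot Triggered Feedback Optimization\\
with Hard Constraints on an Unmeasured Aggregate}
\author{Claude}
\date{Autonomous unpublished manuscript}

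\begin{document}
\maketitle

\begin{abstract}
We consider a team of robots minimizing a nonconvex cost that depends on the individual states and on their aggregate. Pichierri, Carnevale, Sforni and Notarstefano proved that an event-triggered distributed law approaches the stationary points of the unconstrained problem. We extend their theorem to nonconvex state constraints that must hold at every instant. A constraint may be private to one robot and may depend on the aggregate, so that no robot can evaluate it. Our law adds one scalar to each message and can be tuned for any prescribed minimum time between broadcasts. We assume a strongly connected balanced digraph, exponentially stable robots, Lipschitz data, bounded sublevel sets, small gains, and a strictly feasible start whose tracking errors are small relative to the constraint margin. Then the constraints are never violated and the team approaches the set of Fritz John points, which may lie on the boundary. With the Mangasarian--Fromovitz condition, analytic data and a suitable barrier schedule, it converges to a single KKT point. Without constraints, the original theorem is recovered under weaker tuning conditions. We apply the result to keep a target inside the convex hull of a collision-free team.
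\end{abstract}

\begin{IEEEkeywords}
Multi-Robot Systems; Feedback Optimization; Event-Triggered Communication; State Constraints.
\end{IEEEkeywords}

\section{Introduction}

Robots that surround a target should neither collide nor leave it a way out. The second requirement concerns the team as a whole. It is a condition on a macroscopic variable that no robot observes and about which each receives only intermittent, indirect reports. We study how to keep such conditions true while the team optimizes its configuration.

\paragraph*{Related Work}
Aggregative optimization originates in~\cite{li}. Its feedback version, with nonlinear plants and nonconvex costs, is treated in~\cite{cmn} under continuous communication. Our starting point is~\cite[Th.~III.1]{source}, which adds a triggering rule modeled on~\cite{tgt}. That theorem gives convergence to the stationary set, stability of isolated minimizers and absence of Zeno behavior. It covers no constraints and gives no uniform lower bound on inter-event times. Such a bound, depending on the initial state, is obtained in~\cite{cai} for single integrators, convex costs and undirected graphs. In~\cite{source}, and later in~\cite{mrope}, safety is delegated to a filter placed below the optimizer. The theorem of~\cite{source} can fail once a filter is present (Remark~\ref{rem:filter}).

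In centralized feedback optimization, state constraints are imposed at steady state in~\cite{chen} and at all times in~\cite{cbf1,cbf2}. The latter controllers use the plant model and the full state. Distributed algorithms that maintain coupling constraints at all times appear in~\cite{wu,mestres,tan}. They concern convex problems, with decision variables that can be assigned directly and with continuous or synchronous communication.

Several of our tools are borrowed. Slowing a reference in proportion to a safety margin is the principle of the explicit reference governor~\cite{erg}. Logarithmic barriers with margin-dependent steps are analyzed for static nonconvex problems in~\cite{hinder,usmanova}, and prescribed barrier schedules in~\cite{curtis}. Waiting times in event-triggered control are handled by Lyapunov--Krasovskii functionals in~\cite{selivanov}. The finite-length argument goes back to {\L}ojasiewicz~\cite{loj}.

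\paragraph*{Contributions}
We first introduce a law named \algo{}, which contains the algorithm of~\cite{source} as a special case. Under the assumptions of Section~\ref{sec:problem} and for small gains, it improves on~\cite[Th.~III.1]{source} in three ways.
\begin{enumerate}
\item From every admissible start (Definition~\ref{def:adm}), coupled nonconvex state constraints hold at all times and the team approaches the Fritz John points of the constrained problem. The constraints are not tightened by a fixed amount, and no constraint qualification is required.
\item Any minimum inter-event time can be prescribed. The consensus dynamics need not be fast, and the auxiliary triggering variable may decay at any rate.
\item With analytic data, the Mangasarian--Fromovitz condition and a schedule exponent $p>1/2$, the team converges to one point.
\end{enumerate}
We then apply the law to encirclement, where a single aggregate constraint keeps the target enclosed.

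The main difficulty is that the margin is unknown. Each robot can reduce a margin that belongs to a distant robot, and the owner only has an estimate of it. The estimation error depends on the speed of the whole team, and the margin vanishes at a boundary solution. We let the robots track an average of their estimated \emph{inverse} margins, and we use it to scale both speeds and triggering thresholds. We prove that all margin estimates keep a small \emph{relative} error, however small the margin becomes, with a fixed waiting time between messages. We know of no earlier result that enforces such unmeasured constraints on dynamic agents through triggered communication.

With constraints, the guarantees have a price. The start must be admissible, which may require an initial wait, and the whole team slows down near the boundary. As in the theorem of~\cite{source}, measurements are exact and messages arrive instantly. We report no experiments.

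\paragraph*{Organization}
Section~\ref{sec:problem} states the problem. Section~\ref{sec:algorithm} presents the law and the main theorem, and Section~\ref{sec:enc} applies them to encirclement. Proofs are collected in the Appendix.

\paragraph*{Notation}
Norms are Euclidean, $\norm{\cdot}_X$ is the distance to the set $X$, and $a_+\coloneqq\max\{a,0\}$. We write $\col(\cdot)$ for stacking, and dropping a robot index denotes the stack over all robots. For such a stack $v$, the vector $\tilde v$ has blocks $v_i-\frac1N\sum_jv_j$. The symbols $\nabla_1,\nabla_2$ denote partial gradients, and the gradient of a vector map is its transposed Jacobian. We set $1/0=\infty$ and $1/\infty=0$.

\section{Problem Formulation}
\label{sec:problem}

The network and the robots are those of~\cite{source}. The optimization problem has additional constraints.

\subsection{Communication Model}
There are $N\ge2$ robots, linked by a digraph $\cG$ with weights $a_{ij}\ge0$. Robot $i$ hears robot $j$ exactly when $a_{ij}>0$. The Laplacian is given by $(\cL v)_i=\sum_ja_{ij}(v_i-v_j)$.

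\begin{assumption}\label{ass:graph}
The digraph is strongly connected, and $\sum_ja_{ij}=\sum_ja_{ji}$ for every $i$.
\end{assumption}

Let $a_\cG>0$ be the second smallest eigenvalue of $(\cL+\cL^\top)/2$, and put
\[
b_\cG\coloneqq\norm{\cL}\ge a_\cG,\qquad \bar\tau\coloneqq a_\cG/(7b_\cG^2).
\]

\subsection{Multi-Robot Model}
Robot $i$, together with its low-level controller, obeys
\begin{equation}\label{eq:plant}
\dot x_i=r_i(x_i,u_i),\qquad x_i\in\R^{n_i},\quad u_i\in\R^{m_i}.
\end{equation}

\begin{assumption}\label{ass:plant}
Each $r_i$ is globally Lipschitz. There are globally Lipschitz $C^1$ maps $h_i$ and constants $\delta_1,\delta_2>0$ such that $r_i(h_i(u_i),u_i)=0$ and, for every constant input and every initial state,
\[
\norm{x_i(t)-h_i(u_i)}\le\delta_1e^{-\delta_2t}\norm{x_i(0)-h_i(u_i)}.
\]
\end{assumption}

\subsection{Aggregative Feedback Optimization with Hard Constraints}
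Let $\sigma(x)\coloneqq\frac1N\sum_i\phi_i(x_i)\in\R^d$ be the aggregate and $\ell^\sigma(x)\coloneqq\sum_i\ell_i(x_i,\sigma(x))$ the cost. There are $K\ge0$ constraints, and we require
\begin{equation}\label{eq:safety}
g_k^\sigma(x(t))\coloneqq g_k\big(x(t),\sigma(x(t))\big)\ge0\qquad\text{for all }t\ge0,\ k=1,\dots,K.
\end{equation}
Constraint $k$ belongs to a nonempty set $\cI_k$ of robots, and the first argument of $g_k$ involves only their states. Put $\cK_i\coloneqq\{k: i\in\cI_k\}$. With $F\coloneqq\ell^\sigma\circ h$ and $G_k\coloneqq g_k^\sigma\circ h$, the steady-state problem is
\begin{equation}\label{eq:problem}
\min_{u\in\cF}F(u),\qquad \cF\coloneqq\{u: G_k(u)\ge0\text{ for all }k\}.
\end{equation}

\begin{assumption}\label{ass:cost}
The functions $\ell_i$, $\phi_i$ and $g_k$ are $C^1$. The maps $\nabla\ell^\sigma$, $\nabla_1\ell_i$, $\nabla_2\ell_i$, $\phi_i$, $g_k$, $\nabla g_k$ and $\nabla g_k^\sigma$ are globally Lipschitz. Every set $\{u\in\cF:F(u)\le c\}$ is bounded.
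\end{assumption}

For $K=0$ these hypotheses follow from those of~\cite{source}, with the continuity of $\nabla h_i$ and $\nabla\phi_i$ made explicit.

Robot $i$ holds an estimate $s_i$ of $\sigma(x)$. As in~\cite{source}, it measures $\phi_i$, $\nabla\phi_i$, $\nabla h_i$, $\nabla_1\ell_i$ and $\nabla_2\ell_i$ at its current $x_i$, $u_i$ and $s_i$. For $k\in\cK_i$ it also measures $g_k$, $\nabla_{x_i}g_k$ and $\nabla_2g_k$ at $(x,s_i)$. These are needed only while $g_k(x,s_i)<1$. If $\cI_k=\{i\}$, no other robot is sensed, and the others know nothing about the constraint. If $\cI_k$ is a pair, as for collisions, the measurement amounts to relative sensing.

We measure stationarity at $u\in\cF$ by the continuous function
\[
\cR(u)\coloneqq\min\Big\{\Big\|y_0\nabla F(u)-\sum_{k=1}^Ky_k\nabla G_k(u)\Big\|+\sum_{k=1}^Ky_kG_k(u)\ :\ y_0,\dots,y_K\ge0,\ \sum_{k=0}^Ky_k=1\Big\}.
\]
Its zero set $\cU$ is the set of Fritz John points, which contains every local minimizer. For $K=0$ we have $\cR=\norm{\nabla F}$. We say that the Mangasarian--Fromovitz constraint qualification (MFCQ) holds if, at each $u\in\cF$, some direction has a positive inner product with $\nabla G_k(u)$ for all $k$ with $G_k(u)=0$. In that case $\cU$ is the set of Karush--Kuhn--Tucker (KKT) points.

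\begin{remark}\label{rem:filter}
Adding a safety filter to the law of~\cite{source} does not solve this problem. Take two scalar robots with $h_i(u_i)=u_i$, $\ell_i=x_i^2/2$ and $\phi_i=0$. That law gives $\dot u_i=-\alpha_1x_i$ with $\alpha_1>0$. If any filter maintains $x_1-x_2\ge1$, then $\dot u_1-\dot u_2\le-\alpha_1$, so $u$ is unbounded.
\end{remark}

\section{\algo: Distributed Algorithm Description}
\label{sec:algorithm}

We describe the ideal descent direction, then its triggered implementation, and finally the closed-loop guarantees.

\subsection{Full Information: A Truncated Barrier}
Let $B(a)\coloneqq a-1-\ln a$ for $0<a<1$ and $B(a)\coloneqq0$ for $a\ge1$. For strictly feasible $u$ and $\mu\in(0,1]$, define
\[
\Phi(u,\mu)\coloneqq F(u)+P(u,\mu),\qquad P(u,\mu)\coloneqq\mu\sum_kB(G_k(u)/\mu).
\]
Set $\bar y_k\coloneqq(\mu/G_k-1)_+$ and $Y\coloneqq\sum_k\bar y_k$. Direct computation gives
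\begin{equation}\label{eq:barrier}
\nabla_u\Phi=\nabla F-\sum_k\bar y_k\nabla G_k,\qquad
\partial_\mu\Phi\ge0,\qquad
0\le P\le P+\sum_k\bar y_kG_k=\mu\sum_k\ln(1+\bar y_k)\le\mu Y.
\end{equation}
The margin is
\[
\rho(u)\coloneqq\min_k\min\{1,G_k(u)\},
\]
with $\rho\coloneqq\infty$ when $K=0$. A central controller could follow $-\nabla_u\Phi$ at a speed of order at most $\rho$ and with a gain of order at most $\rho^2/\mu$. The robots know neither $\nabla_u\Phi$ nor $\rho$.

\subsection{\algo}
All robots use the schedule
\[
\mu(t)\coloneqq\mu_0(1+\alpha_1t)^{-p},\qquad\mu_0\in(0,1],\quad p\in(0,1).
\]
For $k\in\cK_i$, robot $i$ forms $g_{ik}\coloneqq g_k(x,s_i)$ and $y_{ik}\coloneqq(\mu/g_{ik}-1)_+$. It keeps states $w_i,z_i\in\R^d$ and $v_i\in\R$, which produce three estimates:
\begin{subequations}\label{eq:estimates}
\begin{align}
s_i&\coloneqq w_i+\psi_i^s,&\psi_i^s&\coloneqq\phi_i(x_i),\\
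\zeta_i&\coloneqq z_i+\psi_i^\zeta,&\psi_i^\zeta&\coloneqq\nabla_2\ell_i(x_i,s_i)-\sum_{k\in\cK_i}\frac{y_{ik}}{|\cI_k|}\nabla_2g_k(x,s_i),\\
q_i&\coloneqq v_i+\psi_i^q,&\psi_i^q&\coloneqq\max_{k\in\cK_i}\max\{1,1/g_{ik}\}.
\end{align}
\end{subequations}
Here $\psi_i^q\coloneqq0$ if $\cK_i$ is empty. The new estimate $q_i$ will be comparable to $1/\rho$ at every robot. The local direction, gain and threshold are
\begin{align*}
d_i&\coloneqq\nabla h_i(u_i)\Big(\nabla_1\ell_i(x_i,s_i)-\sum_{k\in\cK_i}y_{ik}\nabla_{x_i}g_k(x,s_i)+\nabla\phi_i(x_i)\zeta_i\Big),\\
\kappa_i&\coloneqq1/\max\{1,\ \mu q_i^2,\ q_i\norm{d_i}\},\\
\theta_i&\coloneqq\min\{\kappa_i(\lambda\norm{d_i}+|\xi_i|),\ \lambda/q_i\},
\end{align*}
where $\xi_i$ is the auxiliary variable of~\cite{source}. A message is $\mathsf m_i\coloneqq\col(s_i,\zeta_i,q_i)\in\R^{2d+1}$, and a hat marks the value last sent. Algorithm~\ref{alg} gives the closed loop.

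\begin{algorithm}
\caption{\algo{} (robot $i$)}\label{alg}
\begin{algorithmic}
\State \textbf{Initialization}: choose $\xi_i(0)\ne0$ and broadcast $\mathsf m_i$ at $t_i^0=0$.
\State \textbf{Evolution}:
\begin{gather*}
\dot x_i=r_i(x_i,u_i),\qquad \dot u_i=-\alpha_1\kappa_id_i,\qquad\dot\xi_i=-\nu\xi_i,\\
\col(\dot w_i,\dot z_i,\dot v_i)=-\frac1{\alpha_2}\sum_ja_{ij}(\hat{\mathsf m}_i-\hat{\mathsf m}_j).
\end{gather*}
\State \textbf{Triggering Mechanism}: broadcast $\mathsf m_i$ at
\[
t_i^{l+1}\coloneqq\inf\big\{t\ge t_i^l+\tau:\ \norm{\col(s_i-\hat s_i,\zeta_i-\hat\zeta_i)}>\theta_i\ \text{ or }\ |q_i-\hat q_i|>\lambda q_i\big\}.
\]
\end{algorithmic}
\end{algorithm}

If $K=0$ and $v(0)=0$, then $q\equiv0$ and $\kappa_i\equiv1$. With $\tau=0$ this is exactly Algorithm~1 of~\cite{source}. If $K\ge1$, we consider the dynamics on the open set where all $g_{ik}$ and $q_i$ are positive. The vector field is continuous between events, so local solutions exist. We do not need them to be unique.

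\subsection{Safety, Stability and Convergence Analysis}
Write $E\coloneqq\norm{x-h(u)}+\norm{\tilde s}$. When $\sum_iw_i=0$, the blocks of $\tilde s$ are the estimation errors $s_i-\sigma(x)$.

\begin{definition}\label{def:adm}
An initial state is \emph{$\varepsilon$-admissible} if $\sum_iw_i=\sum_iz_i=0$, $\sum_iv_i=0$, and
\[
\rho>0,\qquad E\le\varepsilon\rho,\qquad\norm{\tilde q}\le\varepsilon/\rho.
\]
\end{definition}

For $K=0$ the displayed conditions only say that $v=0$.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{ass:graph}, \ref{ass:plant} and~\ref{ass:cost} hold, and fix any $\bar\alpha_2>0$. There are $\bar\alpha_1,\bar\lambda,\bar\varepsilon>0$ with the following property. Take any
\[
\alpha_1\in(0,\bar\alpha_1),\quad\alpha_2\in(0,\bar\alpha_2],\quad\lambda\in(0,\bar\lambda),\quad\nu>0,\quad\tau\in[0,\bar\tau\alpha_2],\quad\mu_0\in(0,1],\quad p\in(0,1).
\]
Then every maximal solution of Algorithm~\ref{alg} from an $\bar\varepsilon$-admissible state satisfies the statements below.
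\begin{enumerate}[(i)]
\item It exists for all $t\ge0$ and has no Zeno behavior. Broadcasts of each robot are at least $\tau$ apart, and~\eqref{eq:safety} holds with strict inequality.
\item The signals $x,u,w$ are bounded, $E(t)\to0$ and $\norm{u(t)}_\cU\to0$. Moreover,
\[
\min_{t\le T}\cR(u(t))=O\big(T^{-p}+T^{-(1-p)/2}\big),
\]
which is $O(T^{-1/3})$ for $p=1/3$.
\item Let $\bar u$ be a local minimizer of~\eqref{eq:problem} that is isolated in $\cU$, possibly on the boundary of $\cF$. For each $\epsilon>0$ there is $\delta>0$, independent of $\mu_0$ and of the solution, such that the initial conditions
\[
\norm{u-\bar u}+E+\norm{\tilde\zeta}+\norm{\xi}\le\delta,\qquad\mu_0\le\min\{\delta,\rho\}
\]
imply $\norm{u(t)-\bar u}+E(t)\le\epsilon$ for all $t$, and $u(t)\to\bar u$.
\item If all limit points of $u$ are strictly feasible, then $\tilde\zeta\to0$, and $\kappa_i=1$ and $y_{ik}=0$ after a finite time.
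\item If MFCQ holds, then $z$ and all $y_{ik}$ are bounded. If in addition $F$ and all $G_k$ are real analytic near $\cF$ and $p>1/2$, then $\int_0^\infty\norm{\dot u}\,dt<\infty$ and $u(t)$ converges to a KKT point.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:main} for the proof. The thresholds $\bar\alpha_1,\bar\lambda,\bar\varepsilon$ do not depend on the initial state or on its margin. A desired inter-event time $\tau>0$ is obtained by taking $\alpha_2=\bar\alpha_2=\tau/\bar\tau$.

\begin{remark}\label{rem:wait}
Any strictly feasible $u$ leads to an admissible state after a finite wait. Hold $u$ fixed, start from $w=0$, and broadcast with period $\bar\tau\alpha_2$. Lemmas~\ref{lem:plant} and~\ref{lem:tracker}, with zero thresholds, show that $E\to0$ exponentially. Once all $g_{ik}$ stay above $\rho/2$, start the third tracker from $v=0$. Then $\tilde q\to0$ exponentially, by~\eqref{eq:X} with $\lambda=0$. Finally set $z=0$ and start Algorithm~\ref{alg}. Choosing the waiting times requires bounds on the initial errors and margin. Robots that start at $x=h(u)$ do not move during the wait.
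\end{remark}

To compare with~\cite{source}, let $\pi_i^w(x)\coloneqq\sigma(x)-\phi_i(x_i)$ and $\pi_i^z(x)\coloneqq\frac1N\sum_j\nabla_2\ell_j(x_j,\sigma(x))-\nabla_2\ell_i(x_i,\sigma(x))$.

\begin{corollary}\label{cor:free}
In Theorem~\ref{th:main}, let $K=0$. Take any initial state with $\sum_iw_i=\sum_iz_i=0$ and $v=0$. Then all states are bounded, there is no Zeno behavior, and
\[
\col\big(x-h(u),\ \nabla F(u),\ w-\pi^w(x),\ z-\pi^z(x),\ \xi\big)\to0,\qquad
\min_{t\le T}\norm{\nabla F(u(t))}=O(T^{-1/2}).
\]
If $\bar u$ is a local minimizer and an isolated stationary point, the equilibrium $(h(\bar u),\bar u,\pi^w(h(\bar u)),\pi^z(h(\bar u)),0)$ of $(x,u,w,z,\xi)$ is asymptotically stable relative to these initial states. If $F$ is real analytic, every solution converges to a single equilibrium.
\end{corollary}

The case $\tau=0$ contains~\cite[Th.~III.1]{source}. Here $\bar\alpha_2$ is arbitrary, and the condition $\nu>\bar\nu$ is not needed.

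\section{Safe Target Monitoring and Encirclement}
\label{sec:enc}

Let $N\ge3$ and put the target at the origin. The planar position $\mathrm p_i$ of robot $i$ consists of two coordinates of $x_i$. As in~\cite{source}, $u_i\in\R^2$ is its set point, so $\mathrm p_i=u_i$ when $x_i=h_i(u_i)$. We retain Assumption~\ref{ass:plant} as a hypothesis on the low-level loops.

\subsection{Cost Function and Constraints}
Let $\vartheta_i$ be the bearing of $\mathrm p_i$. We add a second harmonic to the aggregate of~\cite{source}:
\[
\phi_i(x_i)\coloneqq\col(\cos\vartheta_i,\sin\vartheta_i,\cos2\vartheta_i,\sin2\vartheta_i).
\]
Fix a standoff distance $R_0>0$. We multiply $\phi_i$ by a smooth cutoff that vanishes near the target and equals one for $\norm{\mathrm p_i}\ge R_0/2$. The cost is that of~\cite{source},
\[
\ell_i(x_i,\sigma)=\gamma_1(\sigma_1^2+\sigma_2^2)+\gamma_2\norm{\mathrm p_i-\mathrm p_i^{\rm spot}}^2+\gamma_3\ell_i^{\rm danger}(\mathrm p_i),
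\]
with positive weights and with $\ell_i^{\rm danger}$ a finite sum of Gaussians. Given $R_c>0$ and $c_0\in(0,1/\sqrt5)$, we impose
\begin{equation}\label{eq:enc}
\norm{\mathrm p_i-\mathrm p_j}\ge R_c\quad(i\ne j),\qquad\norm{\mathrm p_i}\ge R_0,\qquad\norm{\sigma(x)}\le c_0.
\end{equation}
With $\langle a\rangle\coloneqq(1+\norm a^2)^{1/2}$, the corresponding functions $g_k$ are $\langle\mathrm p_i-\mathrm p_j\rangle-\langle R_c\rangle$, $\langle\mathrm p_i\rangle-\langle R_0\rangle$ and $\langle c_0\rangle-\langle\sigma\rangle$. The last one may belong to a single robot. Each message has nine entries, whatever the size of the team.

\subsection{Closed-Loop Guarantee}
\begin{corollary}\label{cor:enc}
Let Assumptions~\ref{ass:graph} and~\ref{ass:plant} hold, and tune and initialize Algorithm~\ref{alg} as in Theorem~\ref{th:main}. Then, at all times, \eqref{eq:enc} holds and the target lies in the interior of the convex hull of the robots. For $p>1/2$ and all but finitely many $c_0$, the team converges to a single KKT configuration.
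\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}.

\section{Conclusion}
Tracking one additional average lets an event-triggered team, started from an admissible state, respect constraints that none of its members can evaluate. The team still approaches the first-order points of the problem, and broadcasts remain a prescribed time apart as the margin vanishes. We have not obtained an exponential rate at boundary minimizers, nor treated noise or lost messages.

\appendices
\section{Proof of Theorem~\ref{th:main}}
\label{app:main}

We first bound the plant and tracking errors. We then show that the margin estimates remain accurate in relative terms. This gives safety and allows a Lyapunov function weighted by the margin.

Assume $\alpha_1,\lambda,\bar\varepsilon\le1$. Until the end of Step~2, the positive constants $c,C,A,A_j$ depend only on the problem data and on $\bar\alpha_2$. The constants $c,C$ may change from line to line. Differential inequalities hold almost everywhere. Put
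\[
f_i\coloneqq\kappa_id_i,\qquad\omega\coloneqq1+\mu/\rho^2,
\]
so that $\dot u=-\alpha_1f$. Note that $|\dot\mu|\le\alpha_1\mu$. Since $\cG$ is balanced, the sums of the $w_i$, $z_i$ and $v_i$ remain zero. Hence each estimate in~\eqref{eq:estimates} has the same network average as its input $\psi$.

\begin{lemma}\label{lem:plant}
There is a locally Lipschitz function $Z(x,u)$ with $\norm{x-h(u)}^2\le Z\le\delta_1^2\norm{x-h(u)}^2$ such that
\begin{equation}\label{eq:Z}
\dot Z\le-cZ+C\norm{\dot u}^2,\qquad\norm{\dot x}^2\le CZ.
\end{equation}
\end{lemma}
\begin{IEEEproof}
We use a standard converse Lyapunov construction. Let $\varphi_i(t;x_i,u_i)$ be the flow of~\eqref{eq:plant} with constant input, and let
\[
W_i(x_i,u_i)\coloneqq\sup_{t\ge0}e^{\delta_2t/2}\norm{\varphi_i(t;x_i,u_i)-h_i(u_i)}.
\]
Then $\norm{x_i-h_i(u_i)}\le W_i\le\delta_1\norm{x_i-h_i(u_i)}$, and the supremum may be restricted to $t\le2\ln(\delta_1)/\delta_2$. By Gr\"onwall's inequality, $W_i$ is globally Lipschitz. For constant input, $e^{\delta_2t/2}W_i$ is nonincreasing along the flow. Therefore $\dot W_i\le-\frac{\delta_2}2W_i+C\norm{\dot u_i}$. Take $Z=\sum_iW_i^2$ and apply Young's inequality. The bound on $\dot x$ holds because $r_i$ is Lipschitz and vanishes at $(h_i(u_i),u_i)$.
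\end{IEEEproof}

\begin{lemma}\label{lem:tracker}
Let $\Lambda$ be one of $s,\zeta,q$, with input $\psi$. Let $\Theta=\norm\theta$ in the first two cases and $\Theta=\lambda\norm q$ in the third. There is a locally Lipschitz function $U_\Lambda(t)\ge\norm{\tilde\Lambda(t)}^2$, with equality at $t=0$, such that
\begin{equation}\label{eq:tracker}
\alpha_2\dot U_\Lambda\le-cU_\Lambda-c\alpha_2^2\norm{\dot\Lambda}^2+C\big(\Theta^2+\alpha_2^2\norm{\dot\psi}^2\big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Write $a=a_\cG$, $b=b_\cG$, $e=\Lambda-\hat\Lambda$, and
\[
J(t)\coloneqq\tau\int_{(t-\tau)_+}^t\norm{\dot\Lambda(t')}^2dt',\qquad
H(t)\coloneqq\tau\int_{(t-\tau)_+}^t(t'-t+\tau)\norm{\dot\Lambda(t')}^2dt'.
\]
Then $\dot H=\tau^2\norm{\dot\Lambda}^2-J$ and $0\le H\le\tau J$. Each robot either is within its threshold or has broadcast in the last $\tau$ time units. By Cauchy--Schwarz, $\norm e^2\le\Theta^2+J$.

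We have $\alpha_2\dot\Lambda=-(\cL\otimes I)(\tilde\Lambda-e)+\alpha_2\dot\psi$. With $Q\coloneqq b^2\norm e^2+\alpha_2^2\norm{\dot\psi}^2$, this gives
\[
\alpha_2\tfrac d{dt}\norm{\tilde\Lambda}^2\le-a\norm{\tilde\Lambda}^2+\tfrac2aQ,\qquad
\alpha_2^2\norm{\dot\Lambda}^2\le3b^2\norm{\tilde\Lambda}^2+3Q.
\]
Add $a/(6b^2)$ times the second inequality to the first, and use $a\le b$. For $U_\Lambda\coloneqq\norm{\tilde\Lambda}^2+\frac{4b^2}{a\alpha_2}H$ we obtain
\[
\alpha_2\dot U_\Lambda\le-\frac a2\norm{\tilde\Lambda}^2-\frac{b^2}aJ-\Big(\frac a{6b^2}-\frac{4b^2\bar\tau^2}a\Big)\alpha_2^2\norm{\dot\Lambda}^2+\frac3a\big(b^2\Theta^2+\alpha_2^2\norm{\dot\psi}^2\big).
\]
The first bracket is at least $a/(12b^2)$. Since $H\le\bar\tau\alpha_2J$, the first two terms sum to at most $-\frac a2U_\Lambda$.
\end{IEEEproof}

As $\norm{\dot\psi^s}\le C\norm{\dot x}$, the two lemmas yield
\begin{equation}\label{eq:Us}
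\alpha_2\dot U_s\le-cU_s-c\alpha_2^2\norm{\dot s}^2+C(\norm\theta^2+Z).
\end{equation}
We also use a comparison rule, obtained by differentiating $X/\chi$. For $X\ge0$, $\chi>0$ and constants $\epsilon>0$, $M\ge0$,
\begin{equation}\label{eq:comp}
\epsilon\dot X\le-cX+M\chi\ \text{ and }\ \epsilon|\dot\chi|\le\tfrac c2\chi
\quad\Longrightarrow\quad
X\le\max\{X(0)/\chi(0),\,2M/c\}\,\chi.
\end{equation}

\subsection*{Step 1: Relative Accuracy and Safety}
Let $K\ge1$. By Lipschitz continuity there is $\beta>0$ such that $g_{ik}$ and $g_k^\sigma(x)$ both differ from $G_k(u)$ by at most $\beta E$. Consider the largest initial interval on which the solution exists and
\begin{equation}\label{eq:region}
\rho>0,\qquad\beta E<\rho/2,\qquad\norm{\tilde q}<1/(3N\rho).
\end{equation}
It is nonempty for small $\bar\varepsilon$. On this interval
\begin{equation}\label{eq:safe}
g_{ik}\ge G_k/2,\qquad g_k^\sigma(x)\ge G_k/2>0.
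\end{equation}
Every $\psi_i^q$ lies in $[0,2/\rho]$. An owner of a constraint attaining $\rho$ has $\psi_i^q\ge2/(3\rho)$. The average of $q$ therefore lies in $[2/(3N\rho),2/\rho]$, and
\[
1/(3N\rho)\le q_i\le3/\rho\qquad\text{for every robot }i.
\]
The definitions of $\kappa_i$ and $\theta_i$, and the Lipschitz continuity of $\rho$, now give
\begin{gather}
\norm f\le C\rho,\qquad\norm\theta\le C\lambda\rho,\qquad|\dot\rho|\le C\alpha_1\rho,\label{eq:speed}\\
\frac c{\omega+\norm{d_i}/\rho}\le\kappa_i\le\frac C{\omega+\norm{d_i}/\rho},\qquad|\dot\omega|\le C\alpha_1\omega.\label{eq:gain}
\end{gather}

For small $\alpha_1$, apply~\eqref{eq:comp} to~\eqref{eq:Z} with $\chi=\rho^2$. This gives $Z\le C(\bar\varepsilon^2+\alpha_1^2)\rho^2$. Next, $\norm{\dot\psi^q}\le C\rho^{-2}(\norm{\dot x}+\norm{\dot s})$ and $\lambda\norm q\le C\lambda/\rho$. Thus~\eqref{eq:tracker} and~\eqref{eq:speed} imply
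\[
\alpha_2\tfrac d{dt}(\rho^4U_q)\le-(c-C\alpha_1)\rho^4U_q+C\big(\lambda^2\rho^2+Z+\alpha_2^2\norm{\dot s}^2\big).
\]
Let $X\coloneqq\rho^4U_q+AU_s$, where $A\ge1$ is large enough for~\eqref{eq:Us} to cancel the term in $\dot s$. For small $\alpha_1$,
\begin{equation}\label{eq:X}
\alpha_2\dot X\le-cX+C(\lambda^2\rho^2+Z).
\end{equation}
Admissibility gives $X\le C\bar\varepsilon^2\rho^2$ at $t=0$. A second use of~\eqref{eq:comp} shows that
\[
E/\rho+\rho\norm{\tilde q}\le C(\bar\varepsilon+\alpha_1+\lambda).
\]
Choose $\bar\varepsilon,\bar\alpha_1,\bar\lambda$ so small that the last two inequalities of~\eqref{eq:region} hold with their right sides halved. By~\eqref{eq:speed}, $\rho$ decays at most exponentially. By continuity, \eqref{eq:region}--\eqref{eq:gain} hold as long as the solution exists.

If $K=0$, then $\omega=\kappa_i=1$ and~\eqref{eq:gain} holds trivially.

\subsection*{Step 2: A Weighted Lyapunov Function}
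For $K\ge1$, \eqref{eq:safe} and $\rho\le1$ give
\[
y_{ik},\ \bar y_k\le2\mu/\rho\le2\omega,\qquad|y_{ik}-\bar y_k|\le2\beta\mu E/\rho^2\le C\omega E.
\]
We pass from $d_i$ to $\nabla_{u_i}\Phi$ by four substitutions.
\begin{enumerate}
\item Replace $\zeta_i$ by the average of $\psi^\zeta$. The error is at most $C\norm{\tilde\zeta}$.
\item Replace every $y_{jk}$ by $\bar y_k$. The error is at most $C\omega E$, because $\nabla g_k$, $\nabla\phi_i$ and $\nabla h_i$ are bounded.
\item Replace every $s_j$ by $\sigma(x)$, with error at most $C(1+Y)E$. The result is $\nabla h_i(u_i)$ times the $i$th block of $\nabla\ell^\sigma(x)-\sum_k\bar y_k\nabla g_k^\sigma(x)$.
\item Replace $x$ by $h(u)$, with error at most $C(1+Y)E$.
\end{enumerate}
Since $1+Y\le C\omega$, we obtain, for every $K\ge0$,
\begin{equation}\label{eq:graderr}
\norm{d_i-\nabla_{u_i}\Phi}\le C(\omega E+\norm{\tilde\zeta}).
\end{equation}
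Define
\[
D\coloneqq\sum_i\kappa_i\big(\norm{d_i}^2+\norm{\nabla_{u_i}\Phi}^2\big),\qquad
S\coloneqq U_\zeta/\omega+\omega(U_s+Z).
\]
Using $\dot\mu\,\partial_\mu\Phi\le0$, the bound $\kappa_i\le C/\omega$ and~\eqref{eq:graderr}, we get
\begin{equation}\label{eq:Phi}
\tfrac2{\alpha_1}\dot\Phi\le-2\sum_i\kappa_id_i^\top\nabla_{u_i}\Phi
=-D+\sum_i\kappa_i\norm{d_i-\nabla_{u_i}\Phi}^2\le-D+CS.
\end{equation}

Differentiating $\psi^\zeta$ gives $\norm{\dot\psi^\zeta}\le C\omega(\norm{\dot x}+\norm{\dot s})+C|\dot\mu|/\rho$. Since $\omega\ge1$ and $\omega\ge\mu/\rho^2$, Lemma~\ref{lem:tracker} and~\eqref{eq:gain} imply
\[
\tfrac d{dt}(\alpha_2U_\zeta/\omega)\le-(c-C\alpha_1)U_\zeta/\omega+C\omega\big(\norm\theta^2+Z+\alpha_2^2\norm{\dot s}^2\big)+C\dot\mu^2/\mu.
\]
Let
\[
V_0\coloneqq\alpha_2U_\zeta/\omega+A_1\alpha_2\omega U_s+A_2\omega Z.
\]
Choose $A_1\ge1$ so that~\eqref{eq:Us} cancels the term in $\dot s$. Then choose $A_2\ge1$ so that~\eqref{eq:Z} dominates all terms in $Z$. For small $\alpha_1$ the terms containing $\dot\omega$ are absorbed, and
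\begin{equation}\label{eq:V0}
c\alpha_2S\le V_0\le CS,\qquad
\dot V_0\le-cS+C\omega\big(\norm\theta^2+\alpha_1^2\norm f^2\big)+C\dot\mu^2/\mu.
\end{equation}

We use~\eqref{eq:V0} in two ways. If $K\ge1$, then~\eqref{eq:speed} gives $\dot V_0\le-cV_0+C(\rho^2+\mu)$. For small $\alpha_1$, rule~\eqref{eq:comp} with $\chi=\rho^2+\mu$ yields
\begin{equation}\label{eq:V0sup}
\sup_t\,V_0/(\rho^2+\mu)<\infty.
\end{equation}
For the second use, with any $K\ge0$, set
\[
\eta(t)\coloneqq\int_t^\infty\big(\dot\mu^2/\mu+\norm\xi^2\big)\,dt'.
\]
Then $\eta\le\mu+\norm\xi^2/(2\nu)$ and $\eta=O(t^{-1-p})$. The bounds $\theta_i\le\kappa_i(\lambda\norm{d_i}+|\xi_i|)$, $\omega\kappa_i\le C$ and $\kappa_i\le1$ turn~\eqref{eq:V0} into
\begin{equation}\label{eq:V0int}
\dot V_0\le-cS+C(\lambda^2+\alpha_1^2)D-C\dot\eta.
\end{equation}
Combine this with~\eqref{eq:Phi}. Taking first $A_3$, then $A_4$ large, and finally $\bar\alpha_1,\bar\lambda$ small, we obtain
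\begin{equation}\label{eq:V}
V\coloneqq\tfrac2{\alpha_1}\Phi+A_3V_0+A_4\eta,\qquad\dot V\le-\tfrac12D-S.
\end{equation}
This fixes $\bar\alpha_1,\bar\lambda,\bar\varepsilon$. From now on, constants may also depend on the tuning and, except in Step~5, on the solution.

\subsection*{Step 3: Completeness and Exclusion of Zeno Behavior}
By~\eqref{eq:safe} and~\eqref{eq:V}, $u$ stays in the compact set $\Omega\coloneqq\{u\in\cF:F(u)\le\alpha_1V(0)/2\}$. Hence $V$ is bounded below and $V_0$ is bounded. So are $S$, $E$, $x$ and $w=\tilde s+\pi^w(x)$.

On a bounded time interval $\rho$ is bounded away from zero. Thus $\omega$, all states and the derivatives of $s,\zeta,q$ are bounded there. For $K\ge1$, the $g_{ik}$ and $q_i$ are also bounded away from zero. If $\tau>0$, events cannot accumulate. If $\tau=0$, each $\theta_i$ has a positive lower bound on the interval, since $\xi_i(0)\ne0$. So does $\lambda q_i$ when $K\ge1$, while for $K=0$ the test on $q_i$ never fires. Events again cannot accumulate. The solution therefore extends to $[0,\infty)$, and~\eqref{eq:safe} proves~(i).

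\subsection*{Step 4: Convergence}
By~\eqref{eq:V}, $V$ converges and $D$ is integrable. By~\eqref{eq:V0} and~\eqref{eq:V0int}, $\dot V_0+cV_0$ is bounded above by an integrable function. Hence $V_0$, $S$ and $E$ tend to zero.

Let
\[
\Gamma\coloneqq\max_i\big(\norm{d_i}^2+\norm{\nabla_{u_i}\Phi}^2\big)^{1/2},\qquad\bar\Gamma\coloneqq\Gamma/(1+Y).
\]
The map $a\mapsto a/(\omega+a/\rho)$ is increasing, so~\eqref{eq:gain} gives
\begin{equation}\label{eq:fD}
\norm f\le\frac{C\Gamma}{\omega+\Gamma/\rho},\qquad D\ge\frac{c\Gamma^2}{\omega+\Gamma/\rho}.
\end{equation}
The definition of $\bar y_k$ and $\mu\le1$ imply $1/\rho\le(1+Y)/\mu$ and $\omega\le2(1+Y)^2/\mu$. Consequently
\begin{equation}\label{eq:diss}
D\ge c\Gamma\norm f,\qquad D\ge c\mu\bar\Gamma^2/(1+\bar\Gamma).
\end{equation}
The second bound does not deteriorate as the margin shrinks. In the definition of $\cR$, use the weights $(1,\bar y_1,\dots,\bar y_K)/(1+Y)$. Since $\bar y_k>0$ only if $G_k<\mu$,
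\begin{equation}\label{eq:res}
\cR(u)\le\sqrt N\,\bar\Gamma+\mu.
\end{equation}

Suppose that $\cR(u(t_0))>3\epsilon$ for some $\epsilon>0$ and arbitrarily large $t_0$. We may assume $\mu(t_0)<\epsilon$. By uniform continuity on $\Omega$, there is $\delta>0$, independent of $t_0$, such that $\cR(u(t))\ge2\epsilon$ while $\norm{u(t)-u(t_0)}\le\delta$. During that time $\Gamma\ge\bar\Gamma\ge\epsilon/\sqrt N$, and~\eqref{eq:diss} gives
\[
D\ge c_\epsilon(\mu+\norm{\dot u})
\]
with $c_\epsilon>0$ independent of $t_0$. As $\mu$ is not integrable, $u$ must leave this ball. Hence $\int_{t_0}^\infty D\,dt\ge c_\epsilon\delta$ for arbitrarily large $t_0$, a contradiction. Thus $\cR(u(t))\to0$, and $\norm{u(t)}_\cU\to0$ by compactness.

Integrating the second bound in~\eqref{eq:diss} over $[T/2,T]$ gives a time in that interval with $\bar\Gamma^2/(1+\bar\Gamma)=O(T^{p-1})$. Together with~\eqref{eq:res}, this proves~(ii).

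If all limit points are strictly feasible, then $\rho$ is bounded away from zero. Hence $\omega\to1$, $q$ is bounded, and eventually $y_{ik}=\bar y_k=0$. Since $S\to0$, we get $\tilde\zeta\to0$. Strictly feasible points of $\cU$ satisfy $\nabla F=0$, so~\eqref{eq:graderr} gives $d_i\to0$. Eventually $\kappa_i=1$, which proves~(iv).

\subsection*{Step 5: Stability}
The minimizer $\bar u$ is strict. Otherwise nearby feasible points of equal cost would be local minimizers and would belong to $\cU$. Choose $R\in(0,\epsilon/2)$ such that, within distance $R$ of $\bar u$, no other feasible point belongs to $\cU$ or has cost at most $F(\bar u)$. By compactness, there is $\Delta>0$ such that $F\ge F(\bar u)+\Delta$ at all feasible points at distance exactly $R$.

Under the initial conditions in~(iii), $P=0$ at $t=0$. Admissibility gives $\mu E^2/\rho^2\le\mu_0$ at $t=0$, so $S(0)\le C(\delta^2+\delta)$. Also $\eta(0)\le\delta+\delta^2/(2\nu)$. Hence $V(0)-\frac2{\alpha_1}F(\bar u)\to0$ as $\delta\to0$, uniformly over these initial conditions.

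For small $\delta$, \eqref{eq:V} then gives $F(u(t))<F(\bar u)+\Delta$. The feasible path $u(t)$ therefore stays within distance $R$ of $\bar u$. There $F\ge F(\bar u)$, and so
\begin{equation}\label{eq:stab}
c\alpha_2S(t)\le V(0)-\tfrac2{\alpha_1}F(\bar u).
\end{equation}
Thus $E\le\epsilon/2$ for small $\delta$. Part~(ii) gives $u(t)\to\bar u$, which proves~(iii).

\subsection*{Step 6: Bounded Multipliers}
If $K=0$, then $Y=0$ and $\omega=1$, and $z$ is bounded because $S$ is. Let $K\ge1$ and assume MFCQ.

There are $M,\Gamma_0>0$ such that, for large $t$, $Y\ge M$ implies $\bar\Gamma\ge\Gamma_0$. Otherwise $Y\to\infty$ and $\bar\Gamma\to0$ along some sequence of times tending to infinity. Pass to a subsequence with $u\to u^*$ and $\bar y/(1+Y)\to y^*$. Then $y^*\ge0$, $\sum_ky_k^*=1$ and $\sum_ky_k^*\nabla G_k(u^*)=0$. Moreover, $y_k^*>0$ forces $G_k(u^*)=0$. This contradicts MFCQ.

Let $V_1\coloneqq V-\frac2{\alpha_1}F\ge0$. When $Y\ge M$ we have $\rho\le K\mu/M$, and so $|\dot F|\le C\mu/M$ by~\eqref{eq:speed}. Enlarging $M$ and using~\eqref{eq:V} and~\eqref{eq:diss}, we find $c_1>0$ with
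\begin{equation}\label{eq:V1}
\dot V_1\le-c_1\mu\qquad\text{whenever $t$ is large and }Y\ge M.
\end{equation}
Since $\mu$ is not integrable, $Y\le M$ at arbitrarily large times.

Whenever $Y=M$ we have $\rho<\mu$. At such times \eqref{eq:barrier}, \eqref{eq:V0sup} and $\eta=O(\mu)$ give $V_1\le C_1\mu$ for a fixed $C_1$. For large $t$ we also have $C_1|\dot\mu|\le c_1\mu$. By~\eqref{eq:V1}, $V_1-C_1\mu$ is then nonincreasing during every late excursion of $Y$ above $M$. Thus $P\le C\mu$ throughout these excursions. As $B(a)\to\infty$ for $a\to0$, the ratios $G_k/\mu$ are bounded away from zero.

It follows that $Y$, $\mu/\rho$, the $y_{ik}$ and $\psi^\zeta$ are bounded. Finally, \eqref{eq:V0sup} gives $\norm{\tilde\zeta}^2\le C\omega V_0\le C(\rho+\mu/\rho)^2$. Hence $z$ is bounded.

\subsection*{Step 7: Finite Length}
The {\L}ojasiewicz inequality~\cite{loj} states that a real analytic function $\mathsf L$ satisfies $|\mathsf L-\mathsf L(a)|^\gamma\le C\norm{\nabla\mathsf L}$ near any given point $a$, for some $\gamma\in(0,1)$ and $C>0$. By a finite cover, one pair $(\gamma,C)$ serves near any compact subset of a level set. The exponent may be increased.

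We apply this to $\mathsf L(u,\varsigma)\coloneqq F(u)-\sum_k\varsigma_k^2G_k(u)$ along the curve $\varsigma_k=\sqrt{\bar y_k}$, which is bounded by Step~6. Let $\mu_*\coloneqq\mu$ when $\rho<\mu$, and $\mu_*\coloneqq0$ otherwise. By~\eqref{eq:barrier},
\[
\nabla_u\mathsf L=\nabla_u\Phi,\qquad\norm{\nabla_\varsigma\mathsf L}\le C\mu_*,\qquad0\le\Phi-\mathsf L\le C\mu_*.
\]
Let $V_\infty\coloneqq\lim V$ and $\mathcal V\coloneqq V-V_\infty\ge0$. Since $V_0$, $\eta$ and $\mu$ vanish in the limit, $\mathsf L\to\alpha_1V_\infty/2$ along the curve. Its limit set is thus a compact subset of a level set. As $p>1/2$, we may take $\gamma\in[1/2,1)$ so close to one that $p(1+\gamma)>1$ and $\gamma(1+p)>1$. For large $t$,
\[
\mathcal V^\gamma\le C\big(\Gamma+\sqrt S+\eta^\gamma+\mu_*^\gamma\big).
\]
On the other hand, \eqref{eq:V}, \eqref{eq:diss} and $D\ge\norm f^2$ give
\[
-\dot{\mathcal V}\ge c(\Gamma+\sqrt S)\norm f.
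\]

If $\mathcal V$ reaches zero, then $D=0$ afterwards and $u$ is constant. Otherwise we distinguish two kinds of times. When $\Gamma\ge\eta^\gamma+\mu_*^\gamma$, the last two displays give $\norm f\le-C\frac d{dt}\mathcal V^{1-\gamma}$. At all other times, \eqref{eq:fD} gives
\[
\norm f\le C\Gamma/\omega\le C(\eta^\gamma+\mu^{1+\gamma}),
\]
because $\omega\ge1/\mu$ whenever $\mu_*>0$. Both bounds are nonnegative and integrable. So $u$ has finite length, and its limit lies in $\cU$ by~(ii). This proves~(v) and the theorem.\hfill$\blacksquare$

\section{Proofs of the Corollaries}
\label{app:cor}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:free}]
The stated initial conditions are admissible, and $\omega=1$. The zero-sum conditions give
\[
w-\pi^w(x)=\tilde s,\qquad\norm{z-\pi^z(x)-\tilde\zeta}\le C\norm{\tilde s}.
\]
Parts (i), (ii) and (iv) of the theorem yield boundedness, absence of Zeno behavior and convergence. The rate follows from $\norm{\nabla F}^2\le D$ and the integrability of $D$.

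The schedule does not enter the dynamics when $K=0$, so $\mu_0$ and $p$ may be chosen freely in the analysis. Taking $\mu_0$ small, part~(iii) and~\eqref{eq:stab}, which also bounds $\tilde\zeta$, give asymptotic stability. Taking $p>1/2$, part~(v) gives the last claim, since MFCQ is vacuous.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:enc}]
Each $\phi_i$ is bounded. The functions $\phi_i$, $\langle\cdot\rangle$ and $\ell_i^{\rm danger}$ have bounded first and second derivatives, and $F$ is radially unbounded. Hence Assumption~\ref{ass:cost} holds, and Theorem~\ref{th:main}(i) gives~\eqref{eq:enc}. In particular, the cutoff never acts.

Suppose that at some time the origin is not interior to the convex hull. Then there is an angle $\vartheta_0$ with $\cos(\vartheta_i-\vartheta_0)\ge0$ for all $i$. If $\cos a\ge0$, then $2\cos a\ge2\cos^2a=1+\cos2a$. Averaging and applying Cauchy--Schwarz,
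\[
1\le\frac1N\sum_i\big[2\cos(\vartheta_i-\vartheta_0)-\cos2(\vartheta_i-\vartheta_0)\big]\le\sqrt5\,\norm{\sigma(x)}\le\sqrt5\,c_0<1,
\]
a contradiction.

The functions $F$ and $G_k$ are analytic near $\cF$, so it remains to check MFCQ. As a function of the bearings, $\norm\sigma^2$ is analytic on a torus and has finitely many critical values. Exclude those $c_0$ for which $c_0^2$ is one of them. At $u\in\cF$, the dilation direction $u$ gives a positive derivative for every collision and standoff constraint, and leaves $\sigma$ unchanged. This suffices unless the aggregate constraint $G_K$ is active. In that case $\nabla G_K(u)\ne0$ by the choice of $c_0$, and the direction $\nabla G_K(u)+Mu$ works for large $M$. Theorem~\ref{th:main}(v) now applies.
\end{IEEEproof}

\end{document}
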